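\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{How Much Does Information Matter in Supervisor Reduction?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supervisor reduction replaces a supervisor by a smaller one with the same closed-loop behavior. Su proposed to rank control equivalent supervisors by the enabling, disabling and marking information that they carry along closed-loop strings. He stated that, among normal supervisors, finer information gives a minimum control cover that is no larger, and deduced that full observation never needs more states than partial observation. We correct the first statement and make the second quantitative. For every odd $p\geq 5$ we exhibit two control equivalent normal $p$-state supervisors with identical information, one of which reduces to two states while the other cannot be reduced by any control cover. We then give a preorder on feasible supervisors, decidable in polynomial time, which implies the inequality between minimum cover sizes. It holds if and only if that inequality is satisfied whenever a common second operating mode is added. Finally, we determine the exact worst-case cost of partial observation. If a closed loop has $n\geq 5$ states and can be enforced under a natural projection, then $5\cdot 3^r$, $7\cdot 3^r$ or $10\cdot 3^r$ supervisor states suffice for $n=3r+5$, $3r+6$ or $3r+7$, respectively. For every $n\geq 5$ this number is necessary in a system with at most eight events and one unobservable transition, for which two states suffice under full observation.
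\end{abstract}

\begin{IEEEkeywords}
supervisory control, supervisor reduction, control cover, partial observation, state complexity
\end{IEEEkeywords}

\section{Introduction}
A supervisor synthesized in the Ramadge-Wonham framework \cite{RW87} usually records much more of the history of the plant than its decisions require. The surplus makes it hard to inspect and costly to implement. Supervisor reduction looks for a smaller supervisor that is \emph{control equivalent} to the given one, i.e., that produces the same closed and marked behaviors together with the plant. Vaz and Wonham \cite{VW86} based reduction on control covers, which are close relatives of the covers used by Paull and Unger \cite{PU59} for incompletely specified machines. Su and Wonham \cite{SW04} relaxed the notion of cover, gave a polynomial-time heuristic, and proved that exact minimization is NP-hard. Covers also underlie supervisor localization, with full or partial observation \cite{CW10} \cite{ZCW15}.\\

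Su \cite{Su16} treated full and partial observation within one theory. (See also \cite{SW18}. Our theorem numbers and definitions refer to the preprint \cite{Su16}.) His Theorem 2 obtains the normal control equivalent supervisors from covers on a supervisor $\textbf{SUPER}$, which is built from the closed loop by subset construction. His Theorem 4 states that if a normal supervisor carries finer information than another one, then its minimum control cover is no larger. His Corollary 1 concludes that
\[m_f\leq m_p,\]
where $m_f$ and $m_p$ are the minimum reduced sizes under full and partial observation. Two questions remain. \textbf{Q1:} exactly which comparison of information guarantees a comparison of reduced sizes? \textbf{Q2:} by how much can $m_p$ exceed $m_f$?\\

For \textbf{Q1}, we first show that Theorem 4 of \cite{Su16} is false as stated. Two normal supervisors can carry the same information along every closed-loop string and still have minimum covers of sizes $p$ and $2$, for any odd $p\geq 5$ (Theorem \ref{thm:counter}). What is missing is the information that a supervisor carries along strings which the plant cannot generate. Including it gives a preorder $\sqsubseteq$, in the spirit of the containment of incompletely specified machines \cite{PU59}. On feasible supervisors this preorder implies the desired inequality, without normality or control equivalence. We prove that it is the weakest condition under which the inequality holds whenever a common second operating mode is added to both systems (Theorem \ref{thm:order}).\\

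For \textbf{Q2}, let the closed loop have $n$ states. Subset construction bounds $m_p$ by $2^n$. This order is tight for projected languages \cite{Won98} \cite{JM12} and for infimal prefix-closed observable superlanguages \cite{Mas17}. That partial observation can force very large supervisors goes back to Tsitsiklis \cite{Tsi89}, and Larrauri and Bloem \cite{LB21} proved an exponential lower bound for the related problem of synthesizing the tail of a cascade of Mealy machines. To our knowledge, the worst case of $m_p$ has not been determined. We prove that, over all closed loops with $n\geq 5$ states that can be enforced under partial observation, it is exactly
\begin{equation}\label{eq:g}
g(n):=\left\{\begin{array}{ll}
5\cdot 3^r & \textrm{if } n=3r+5,\\
7\cdot 3^r & \textrm{if } n=3r+6,\\
10\cdot 3^r & \textrm{if } n=3r+7,
\end{array}\right.
\end{equation}
and that it is attained with $m_f=2$ (Theorem \ref{thm:gap}). Thus the inequality $m_f\leq m_p$ acquires the sharp converse $m_p\leq \frac{1}{2}g(n)\,m_f$.\\

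Two of our tools come from earlier work. Placing covers on a machine before it is determinized is due to Larrauri and Bloem \cite{LB21}, and Section III adapts their correspondence to supervisors. Using maximal sets of pairwise compatible states, and counting them by the theorem of Moon and Moser \cite{MM65}, is the method of Jir\'askov\'a and Pighizzini \cite{JP11} for self-verifying automata. Moreira, Pighizzini and Reis \cite{MPR17} extended it to partially specified automata. The growth rate $3^{n/3}$ and the arrangement of states in triples already occur there. Those automata may branch nondeterministically on any input, whereas our plant is deterministic and creates uncertainty only through unobservable transitions. This leads to a different extremal problem, whose solution is (\ref{eq:g}). Our extremal plant must also admit a two-state supervisor under full observation.\\

Section II fixes the notation. Section III describes what a reduction must preserve. Sections IV and V answer \textbf{Q1} and \textbf{Q2}, respectively, and Section VI concludes.

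\section{Preliminaries on supervisors and control covers}
Let $\Sigma=\Sigma_c\dot{\cup}\Sigma_{uc}=\Sigma_o\dot{\cup}\Sigma_{uo}$ be a finite alphabet, divided into controllable and uncontrollable events, and into observable and unobservable events. The natural projection $P:\Sigma^*\rightarrow\Sigma_o^*$ erases the unobservable events. Automata are finite, deterministic and reachable, and have partial transition maps. For an automaton $S=(Z,\Sigma,\delta,z_0,Z_m)$, we write $L(S)$ and $L_m(S)$ for its closed and marked behaviors, and put $|S|:=|Z|$. The notation $\delta(z,\sigma)!$ means that the transition is defined. We abbreviate $\delta(z_0,s)$ to $\delta(s)$. For $Z'\subseteq Z$, the set of defined $\sigma$-successors of members of $Z'$ is $\delta(Z',\sigma)$.\\

Fix a plant $G$ over $\Sigma$. The \emph{closed loop} $G||S$ is the reachable synchronous product. Its behaviors are $K:=L(G)\cap L(S)$ and $K_m:=L_m(G)\cap L_m(S)$. We call $S$ a \emph{supervisor} of $G$ if $K\Sigma_{uc}\cap L(G)\subseteq K$. Two supervisors are \emph{control equivalent} if they give the same $K$ and $K_m$. A supervisor is
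\begin{itemize}
\item \emph{feasible} if all its unobservable transitions are selfloops;
\item \emph{normal} if each of its transitions is traversed by a string of $K$, and each of its marker states is reached by a string of $K_m$.
\end{itemize}
Under full observation every supervisor is feasible. Given $G$ and $S$, let $m_f$ be the least size of a supervisor control equivalent to $S$. Let $m_p$ be the least size of a feasible one, with $m_p=\infty$ if there is none. One may also insist that all uncontrollable events be defined at every state of a supervisor. Adding selfloops achieves this, so $m_f$ and $m_p$ do not depend on that convention.\\

Following \cite{SW04} \cite{Su16}, each state $z$ of a supervisor has four attributes:
\begin{itemize}
\item $En(z):=\{\sigma\in\Sigma\,|\,\delta(z,\sigma)!\}$;
\item $D(z):=\{\sigma\in\Sigma\setminus En(z)\,|\,(\exists s)\ s\sigma\in L(G)\wedge\delta(s)=z\}$;
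\item $M(z)$, which is true iff some string of $K_m$ reaches $z$;
\item $T(z)$, which is true iff some string of $L_m(G)$ reaches $z$.
\end{itemize}
Note that $D(z)\subseteq\Sigma_c$. We treat marking as one more decision, named by a new symbol $\tau$, and put $\Lambda:=\Sigma_c\cup\{\tau\}$. The positive and negative decisions at $z$ are the disjoint sets
\[E^+(z):=(En(z)\cap\Sigma_c)\cup\{\tau\,|\,M(z)\},\qquad
E^-(z):=D(z)\cup\{\tau\,|\,T(z)\wedge\neg M(z)\}.\]
States $z$ and $z'$ are \emph{compatible} if $E^+(z)\cap E^-(z')=E^+(z')\cap E^-(z)=\varnothing$. Since $M(z)$ implies $T(z)$, this is the relation $\mathcal{R}$ of \cite{Su16}.\\

\begin{definition}\textnormal{A \emph{control cover} on $S$ is a finite family $(Z_i)_{i\in I}$ of nonempty sets with union $Z$, called cells, such that
\begin{enumerate}
\item any two states in the same cell are compatible;
\item $(\forall i\in I)(\forall\sigma\in\Sigma)(\exists j\in I)\ \delta(Z_i,\sigma)\subseteq Z_j$.
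\end{enumerate}
It is \emph{observation closed} if $\delta(Z_i,\sigma)\subseteq Z_i$ for all $i\in I$ and $\sigma\in\Sigma_{uo}$. Let $\mu(S)$ be the least size $|I|$ of a control cover. Let $\mu_o(S)$ be the least size of an observation closed one, or $\infty$ if there is none.\hfill $\Box$\\}\end{definition}

If $S$ is feasible, then every control cover is observation closed, and $\mu_o(S)=\mu(S)\leq|S|$. An observation closed cover \emph{induces} a supervisor with states in $I$ as follows. The initial state is the index of a cell containing $z_0$. An event $\sigma$ is defined at $i$ iff $\delta(Z_i,\sigma)\neq\varnothing$. It then leads to an index $j$ as in condition 2), with $j=i$ if $\sigma$ is unobservable. The state $i$ is marked iff $M(z)$ holds for some $z\in Z_i$.

\section{Information that a reduction must preserve}
We collect the decisions of a supervisor $S$ according to the observations after which they are made:
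\[W^{\pm}(S):=\{(P(s),\lambda)\,|\,s\in L(S),\ \lambda\in E^{\pm}(\delta(s))\}\subseteq\Sigma_o^*\times\Lambda.\]
Here $s$ ranges over all of $L(S)$, including strings outside $L(G)$.\\

\begin{definition}\textnormal{A \emph{controller} is a finite Moore machine $R=(Y,\eta,y_0,\omega)$ with a total transition map $\eta:Y\times\Sigma_o\rightarrow Y$ and an output map $\omega:Y\rightarrow 2^{\Lambda}$. Write $R(w):=\omega(\eta(y_0,w))$. We say that $R$ \emph{realizes} $S$ if $\lambda\in R(w)$ for all $(w,\lambda)\in W^+(S)$, and $\lambda\notin R(w)$ for all $(w,\lambda)\in W^-(S)$.\hfill $\Box$\\}\end{definition}

A controller $R$ determines a feasible supervisor $\hat{R}$ with initial state $y_0$. At $y$, exactly the events of $\Sigma_{uc}\cup(\omega(y)\cap\Sigma_c)$ are defined. The observable ones follow $\eta$, and the unobservable ones are selfloops. The state $y$ is marked iff $\tau\in\omega(y)$. Unreachable states are dropped. Every $s\in L(\hat{R})$ leads $\hat{R}$ to $\eta(y_0,P(s))$.\\

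The next lemma is the correspondence between covers and machines of \cite{PU59} \cite{LB21}, in the form that we need.\\

\begin{lemma}\label{lem:real}\textnormal{Let $S$ be a supervisor of $G$.
\begin{enumerate}
\item $\mu_o(S)$ is the least number of states of a controller realizing $S$, and is $\infty$ if there is no such controller.
\item If $R$ realizes $S$, then $L(S)\subseteq L(\hat{R})$, and $\hat{R}$ is control equivalent to $S$.\hfill $\Box$
\end{enumerate}}\end{lemma}
Proof: 1. Let $(Z_i)_{i\in I}$ be an observation closed control cover. Choose $i_0$ with $z_0\in Z_{i_0}$, choose $\eta(i,\sigma)$ with $\delta(Z_i,\sigma)\subseteq Z_{\eta(i,\sigma)}$, and put $\omega(i):=\bigcup_{z\in Z_i}E^+(z)$. By induction, $\delta(s)\in Z_{\eta(i_0,P(s))}$ for all $s\in L(S)$. For $z\in Z_i$, the set $\omega(i)$ contains $E^+(z)$, and it avoids $E^-(z)$ by compatibility. So $(I,\eta,i_0,\omega)$ realizes $S$.

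Conversely, let $R$ realize $S$, and put
\[Z_y:=\{\delta(s)\,|\,s\in L(S),\ \eta(y_0,P(s))=y\}.\]
These sets cover $Z$. For $z\in Z_y$, the set $\omega(y)$ contains $E^+(z)$ and avoids $E^-(z)$. Hence the members of $Z_y$ are pairwise compatible. Moreover, $\delta(Z_y,\sigma)$ is contained in $Z_{\eta(y,\sigma)}$ if $\sigma$ is observable, and in $Z_y$ otherwise. The nonempty sets $Z_y$ therefore form an observation closed control cover.

2. Let $s\in L(S)\cap L(\hat{R})$ and $s\sigma\in L(S)$. Either $\sigma$ is uncontrollable, or $\sigma\in E^+(\delta(s))\subseteq R(P(s))$. In both cases $s\sigma\in L(\hat{R})$. By induction, $L(S)\subseteq L(\hat{R})$. Next, for $s\in K$ the definitions give
\begin{equation}\label{eq:forced}
\begin{array}{l}
E^+(\delta(s))\supseteq\{\sigma\in\Sigma_c\,|\,s\sigma\in K\}\cup\{\tau\,|\,s\in K_m\},\\
E^-(\delta(s))\supseteq\{\sigma\in\Sigma\,|\,s\sigma\in L(G)\setminus K\}\cup\{\tau\,|\,s\in L_m(G)\setminus K_m\}.
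\end{array}
\end{equation}
So after $s\in K$ the supervisor $\hat{R}$ disables every $\sigma$ with $s\sigma\in L(G)\setminus K$, which gives $L(G||\hat{R})=K$. By (\ref{eq:forced}) again, $\hat{R}$ marks a string $s\in K\cap L_m(G)$ iff $s\in K_m$.\hfill $\blacksquare$\\

It follows that the closed loop itself, which has at most $|G||S|$ states, can take the place of $\textbf{SUPER}$ in Theorem 2 of \cite{Su16}.\\

\begin{proposition}\label{prop:loop}\textnormal{Let $S$ be a supervisor of $G$, and regard $H:=G||S$ as a supervisor of $G$. Then $m_p=\mu_o(H)$ and $m_f=\mu(H)$. Every normal feasible supervisor control equivalent to $S$ is induced by an observation closed control cover on $H$.\hfill $\Box$}\end{proposition}
Proof: The supervisor $H$ is control equivalent to $S$. The state of $H$ reached by $s\in K$ determines the states of both $G$ and $S$, so (\ref{eq:forced}) holds with equality for $H$. Hence $W^{\pm}(H)\subseteq W^{\pm}(S')$ for every control equivalent supervisor $S'$, and each controller realizing $S'$ realizes $H$. For feasible $S'$, Lemma \ref{lem:real} gives $\mu_o(H)\leq\mu_o(S')\leq|S'|$. Thus $\mu_o(H)\leq m_p$. The two parts of Lemma \ref{lem:real}, applied to $H$, give the reverse inequality. Taking $\Sigma_o=\Sigma$ yields $m_f=\mu(H)$.

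Now let $S'$ also be normal. For each state $y$ of $S'$, let $Q_y$ consist of the states of $H$ reached by those $s\in K$ that lead $S'$ to $y$. These sets cover the states of $H$, and they are nonempty by normality. By (\ref{eq:forced}), $E^{\pm}(q)\subseteq E^{\pm}(y)$ for $q\in Q_y$, so the members of $Q_y$ are pairwise compatible. By control equivalence and normality, $\sigma$ is defined at $y$ iff it is defined at some member of $Q_y$. If it leads from $y$ to $y'$, then all $\sigma$-successors of $Q_y$ lie in $Q_{y'}$, and $y'=y$ when $\sigma$ is unobservable. Likewise, $y$ is marked iff $M(q)$ holds for some $q\in Q_y$. So $(Q_y)_y$ is an observation closed control cover that induces $S'$.\hfill $\blacksquare$\\

For $w\in\Sigma_o^*$, let the \emph{estimate} $Q(w)$ be the set of states of $H$ reached by the strings of $K$ with projection $w$. Suppose that $m_p<\infty$. The output $R(w)$ of a controller realizing $H$ contains $E^+(q)$ and avoids $E^-(q)$ for all $q\in Q(w)$. Hence the members of an estimate are pairwise compatible. The states of $\textbf{SUPER}$ are the nonempty estimates, its closed behavior projects onto $P(K)$, and the decisions at each of its states are the unions of those of the members. So $W^{\pm}(\textbf{SUPER})=W^{\pm}(H)$ and $\mu(\textbf{SUPER})=m_p$. The numbers $m_f$ and $m_p$ are therefore the two sizes compared in Corollary 1 of \cite{Su16}. That corollary is correct, since every feasible supervisor is a supervisor.

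\section{Information that orders the reduced sizes}
Let $S_1$ and $S_2$ be control equivalent feasible supervisors, with transition maps $\delta_1$ and $\delta_2$. In \cite{Su16}, $S_1\preceq S_2$ means that for every $s\in K$ the states $z_1=\delta_1(s)$ and $z_2=\delta_2(s)$ satisfy
\[En(z_1)\subseteq En(z_2),\quad D(z_1)\subseteq D(z_2),\quad M(z_1)\Rightarrow M(z_2),\quad T(z_1)\Rightarrow T(z_2).\]
Theorem 4 of \cite{Su16} asserts that $S_1\preceq S_2$ implies $\mu(S_1)\leq\mu(S_2)$ when both supervisors are normal. In fact, even equality of the four attributes gives no bound on $\mu(S_1)$ in terms of $\mu(S_2)$.\\

\begin{theorem}\label{thm:counter}\textnormal{For every odd $p\geq 5$ there are a plant over two events and two control equivalent normal feasible supervisors $S_1,S_2$, each with $p$ states, such that $En$, $D$, $M$ and $T$ agree at $\delta_1(s)$ and $\delta_2(s)$ for all $s\in K$, while $\mu(S_1)=p$ and $\mu(S_2)=2$.\hfill $\Box$}\end{theorem}
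Proof: Let $\Sigma=\Sigma_c=\Sigma_o=\{a,b\}$. In all three automata, every state is marked and $0$ is initial. The plant has states $0,\ldots,p$, an $a$-transition from $i$ to $i+1$ for $i<p$, and a $b$-selfloop at each of $2,\ldots,p-1$. Both supervisors have states $0,\ldots,p-1$, an $a$-transition from $i$ to $i+1$ for $i<p-1$, and a $b$-selfloop at each even state $i\geq 2$. They differ in one transition:
\[\delta_1(p-1,a)=0,\qquad \delta_2(p-1,a)=1.\]
Each supervisor removes exactly the $b$-selfloops at the odd states of the plant, so they are control equivalent. The closed loop uses all their states and transitions, so they are normal.

In both supervisors $M$ and $T$ are always true and $a$ is always enabled. Further, $b\in En(i)$ iff $i\geq 2$ is even, and $b\in D(i)$ iff $i\geq 3$ is odd. A string of $K$ with $i<p$ occurrences of $a$ leads both supervisors to $i$. A string with $p$ occurrences leads them to $0$ and $1$, which have the same attributes. So the attributes agree along $K$.

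The even states and the odd states form a control cover on $S_2$. States $2$ and $3$ are incompatible, so $\mu(S_2)=2$.

Suppose that a controller with fewer than $p$ states realizes $S_1$. The sequence $\eta(y_0,a^t)$, $t\geq 0$, is eventually periodic with a period $q<p$. Then $e:=\gcd(p,q)$ is odd and at most $p/3$. Hence $2+e$ is an odd number between $3$ and $p-1$. Choose $j\geq 1$ with $jq\equiv e\pmod p$, and a large $t$ with $t\equiv 2\pmod p$. The controller is in the same state after $a^t$ and $a^{t+jq}$. However, $(a^t,b)\in W^+(S_1)$ and $(a^{t+jq},b)\in W^-(S_1)$, a contradiction. By Lemma \ref{lem:real}, $\mu(S_1)=p$.\hfill $\blacksquare$\\

As an illustration, take $p=5$. The argument in \cite{Su16} transfers the two cells of $S_2$ to $S_1$ along closed-loop strings, which gives $\{0,2,4\}$ and $\{0,1,3\}$. The event $a$ maps the second set to $\{1,2,4\}$, which lies in neither set, so the result is not a control cover. The obstruction is visible only outside the plant language: after $a^7\notin L(G)$, the supervisor $S_1$ enables $b$ and $S_2$ disables it. We therefore compare decisions along all strings of the supervisors.\\

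\begin{definition}\textnormal{For supervisors $S_1,S_2$ of $G$, write $S_1\sqsubseteq S_2$ if $W^+(S_1)\subseteq W^+(S_2)$ and $W^-(S_1)\subseteq W^-(S_2)$.\hfill $\Box$\\}\end{definition}

The single inequality $\mu(S_1)\leq\mu(S_2)$ may hold by coincidence. To obtain a converse, we ask that it hold when the supervisors are used as parts of a larger system. Let $\alpha,\beta\notin\Sigma$ be observable uncontrollable events. Let $\Sigma'\supseteq\Sigma\cup\{\alpha,\beta\}$ be a finite alphabet in which the events of $\Sigma$ keep their status. For automata $A$ over $\Sigma$ and $A'$ over $\Sigma'$, let $A\oplus A'$ be their disjoint union together with a new unmarked initial state. From this state, $\alpha$ leads to the initial state of $A$ and $\beta$ leads to that of $A'$. Events outside $\Sigma$ are undefined within $A$.

A \emph{second mode} is a plant $G'$ over such an alphabet together with a feasible supervisor $S'$ of $G'$. If $S$ is a feasible supervisor of $G$, then $S\oplus S'$ is a feasible supervisor of $G\oplus G'$, and
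\begin{equation}\label{eq:sum}
W^{\pm}(S\oplus S')=\alpha W^{\pm}(S)\cup\beta W^{\pm}(S'),
\end{equation}
where $\alpha W:=\{(\alpha w,\lambda)\,|\,(w,\lambda)\in W\}$, and similarly for $\beta$.\\

\begin{theorem}\label{thm:order}\textnormal{For feasible supervisors $S_1,S_2$ of $G$, the following are equivalent:
\begin{itemize}
\item[(a)] $S_1\sqsubseteq S_2$;
\item[(b)] every controller realizing $S_2$ realizes $S_1$;
\item[(c)] $\mu(S_1\oplus S')\leq\mu(S_2\oplus S')$ for every second mode $(G',S')$.
\end{itemize}
They imply $\mu(S_1)\leq\mu(S_2)$. Once the sets $E^{\pm}$ are known, they can be decided in time $O(|S_1||S_2||\Sigma|)$.\hfill $\Box$}\end{theorem}
Proof: By definition (a) implies (b), and by Lemma \ref{lem:real} (b) implies $\mu(S_1)\leq\mu(S_2)$. By (\ref{eq:sum}), (a) implies $S_1\oplus S'\sqsubseteq S_2\oplus S'$, and hence (c).

We show that (b) implies (a). Add to $S_2$ an absorbing state $\bot$ with $E^{\pm}(\bot)=\varnothing$, and direct all missing observable transitions to it. Call the resulting total map on observable events $\bar{\delta}_2$. Since $S_2$ is feasible,
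\begin{equation}\label{eq:dump}
(w,\lambda)\in W^{\pm}(S_2)\iff\lambda\in E^{\pm}(\bar{\delta}_2(w)).
\end{equation}
Consider two controllers with transition map $\bar{\delta}_2$, one with output $E^+(z)$ at $z$ and the other with output $\Lambda\setminus E^-(z)$. Both realize $S_2$, so by (b) both realize $S_1$. By (\ref{eq:dump}), the first gives $W^+(S_1)\subseteq W^+(S_2)$, and the second gives $W^-(S_1)\subseteq W^-(S_2)$.

Formula (\ref{eq:dump}) also gives the algorithm. Explore the at most $|S_1|(|S_2|+1)$ pairs $(\delta_1(s),\bar{\delta}_2(P(s)))$ with $s\in L(S_1)$, and check the two inclusions between decision sets at each pair.

It remains to show that (c) implies (b). Let $R=(Y,\eta,y_0,\omega)$ realize $S_2$, and let $Y'\subseteq Y$ be the state set of $\hat{R}$. For each $y\in Y'$, introduce a new controllable observable event $e_y$. Obtain $S'$ from $\hat{R}$ by adding, at each state $y$, an $e_y$-selfloop and transitions to $y_0$ on both $\alpha$ and $\beta$. Let $G'$ have a single marked state at which all events are selflooped. Then $(G',S')$ is a second mode. At $y$, the positive decisions of $S'$ form the set
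\[\Omega(y):=\omega(y)\cup\{e_y\},\]
and every other decision is negative.

Consider the controller with states $Y'$, initial state $y_0$, output $\Omega$, and the observable transitions of $S'$ completed by selfloops. It is in $y_0$ after $\alpha$ or $\beta$. From there it follows $S'$ on $L(S')$, and $L(S_2)\subseteq L(\hat{R})\subseteq L(S')$ by Lemma \ref{lem:real}. So it realizes $S_2\oplus S'$. By (c) and Lemma \ref{lem:real}, some controller $R_1$ with at most $|Y'|$ states realizes $S_1\oplus S'$.

If $s\in L(S')$ leads $S'$ to $y$, then necessarily $R_1(\beta P(s))=\Omega(y)$. The $|Y'|$ sets $\Omega(y)$ are distinct. Hence $R_1$ has exactly one state with output $\Omega(y)$ for each $y\in Y'$, and no other states. Give that state the name $y$. Applying the same identity to $s$ and $s\sigma$, we see that every observable transition of $S'$ is a transition of $R_1$. In particular, $\alpha$ leads from every state of $R_1$, including the initial one, to $y_0$.

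Now let $s\in L(S_1)\cap L(\hat{R})$. After $\alpha P(s)$ the controller $R_1$ is in the state $\eta(y_0,P(s))$, so
\[R_1(\alpha P(s))\cap\Lambda=R(P(s)).\]
Since $R_1$ realizes $S_1\oplus S'$, the set $R(P(s))$ contains $E^+(\delta_1(s))$ and avoids $E^-(\delta_1(s))$. The first of these facts shows that $s\sigma\in L(S_1)$ implies $s\sigma\in L(\hat{R})$. By induction, $L(S_1)\subseteq L(\hat{R})$. Both facts thus hold for all $s\in L(S_1)$, which means that $R$ realizes $S_1$.\hfill $\blacksquare$\\

Theorem \ref{thm:order} also identifies a case in which $\preceq$ can be used. Suppose that $S_1\preceq S_2$, that $P(L(S_1))=P(K)$, and that $K_m=K\cap L_m(G)$. By the last condition, $\tau$ is never a negative decision. By the second condition and feasibility, each $s\in L(S_1)$ can be replaced by a string of $K$ with the same projection that reaches the same state of $S_1$. Hence $S_1\sqsubseteq S_2$, and $\mu(S_1)\leq\mu(S_2)$.

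\section{The cost of unobserved information}
We now determine how large $m_p$ can be. We use the following theorem of Moon and Moser \cite{MM65}: a simple graph with $n$ vertices has at most $f(n)$ maximal independent sets, where $f(0)=f(1)=1$ and, for $r\geq 0$,
\[f(3r+2)=2\cdot 3^r,\qquad f(3r+3)=3\cdot 3^r,\qquad f(3r+4)=4\cdot 3^r.\]
The function $f$ is nondecreasing. Comparison with (\ref{eq:g}) gives, for $n\geq 5$,
\[g(n)=f(n-2)+f(n-3),\qquad g(n)\geq f(n-1),\qquad g(n)\geq n.\]
Write $N(v)$ for the set of neighbors of a vertex $v$. An unobservable transition between distinct states will produce two vertices with nested neighborhoods, and this lowers the Moon-Moser bound.\\

\begin{lemma}\label{lem:graph}\textnormal{Let $F$ be a simple graph with $n\geq 5$ vertices. If $N(q')\subseteq N(q)$ for two distinct vertices $q,q'$, then $F$ has at most $g(n)$ maximal independent sets.\hfill $\Box$}\end{lemma}
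Proof: The maximal independent sets containing a vertex $v$ correspond to the maximal independent sets of the graph obtained by deleting $v$ and $N(v)$. So with $h:=|N(q')|$, at most $f(n-1-h)$ of them contain $q'$. Each of the others contains a neighbor of $q'$, and therefore contains neither $q'$ nor $q$.

If $h=0$, there are no others, and the total is at most $f(n-1)$. If $h=1$, the others contain the unique neighbor of $q'$. This vertex is adjacent to both $q$ and $q'$, so the total is at most $f(n-2)+f(n-3)$. If $h\geq 2$, we use that the others are maximal independent sets of $F-\{q,q'\}$. The total is then at most $f(n-3)+f(n-2)$.\hfill $\blacksquare$\\

\begin{theorem}\label{thm:gap}\textnormal{Let $n\geq 5$.
\begin{enumerate}
\item If $S$ is a supervisor of $G$, the closed loop $G||S$ has $n$ states, and some feasible supervisor is control equivalent to $S$, then $m_f\leq m_p\leq g(n)$.
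\item There are a plant $G$ and a supervisor $S$ such that $G$ and $G||S$ both have $n$ states, $m_f=2$ and $m_p=g(n)$. The plant has at most eight events, one controllable event and one unobservable transition.\hfill $\Box$
\end{enumerate}}\end{theorem}
Proof: 1. Only $m_p\leq g(n)$ needs proof. Let $H=G||S$ have state set $Q$ and transition map $\zeta$. If all unobservable transitions of $H$ are selfloops, then $H$ is feasible and $m_p\leq n\leq g(n)$. Otherwise, fix an unobservable transition from a state $q$ to a state $q'\neq q$.

Define a graph $F$ on $Q$ by joining two distinct states iff no estimate contains both. Every state lies in some estimate, and every estimate containing $q$ contains $q'$. Hence $N(q')\subseteq N(q)$. By Lemma \ref{lem:graph} and Proposition \ref{prop:loop}, it suffices to show that the maximal independent sets of $F$ form an observation closed control cover on $H$.

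They cover $Q$. Let $J$ be one of them. Any two members $v,v'$ of $J$ lie in a common estimate $Q(w)$. As noted after Proposition \ref{prop:loop}, they are therefore compatible. If $\sigma\in\Sigma_o$ is defined at both, then their successors lie in $Q(w\sigma)$. So $\zeta(J,\sigma)$ is independent, and is contained in a maximal independent set. Finally, let $v\in J$ and $v''=\zeta(v,\sigma)$ with $\sigma\in\Sigma_{uo}$. For each $v'\in J$, an estimate containing $v$ and $v'$ also contains $v''$. So $J\cup\{v''\}$ is independent, and $v''\in J$ by maximality.\\

\noindent 2. Write $n=k+\ell+3r$, where $r\geq 0$ and $(k,\ell)$ is $(2,3)$, $(2,4)$ or $(3,4)$. The state set is the disjoint union of
\[A=\{a_0,\ldots,a_{k-1}\},\qquad B=\{b_0,\ldots,b_{\ell-1}\},\qquad C=\{c_0,\ldots,c_{3r-1}\}.\]
Indices in $B$ and $C$ are taken modulo $\ell$ and $3r$, respectively. The \emph{blocks} are $A$, $B$ and the triples $C_j=\{c_j,c_{j+r},c_{j+2r}\}$ for $0\leq j<r$. Let $H$ have initial state $b_0$, all states marked, and exactly the following transitions. If $r=0$, the last three events are omitted.
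\begin{center}
\begin{tabular}{c|l|l}
event & moves & selfloops at\\ \hline
$u$ & $b_0\rightarrow a_0$ & none\\
$d$ & $a_1\rightarrow b_0$, and $a_2\rightarrow a_1$ if $k=3$ & none\\
$\rho_A$ & $a_i\rightarrow a_{i+1}$ for $0\leq i\leq k-2$ & $(B\setminus\{b_0\})\cup C$\\
$\rho_B$ & $b_j\rightarrow b_{j+1}$ for all $j$ & $\{a_0\}\cup C$\\
$\theta_B$ & $b_j\rightarrow a_1$ for $1\leq j<\ell$ & $\{b_0\}$\\
$\rho_C$ & $c_i\rightarrow c_{i+1}$ for all $i$ & $A\cup B$\\
$\theta_C$ & $c_0\rightarrow b_0$, $c_r\rightarrow a_1$, $c_{2r}\rightarrow a_1$ & none\\
$\gamma$ & $a_0\rightarrow c_0$ & $\{b_0\}\cup(C\setminus C_0)$
\end{tabular}
\end{center}
Let $\Sigma_{uo}=\{u\}$ and $\Sigma_c=\{d\}$. The plant $G$ is $H$ with one more transition, a $d$-selfloop at $a_0$. Take $S:=H$. All states are reachable, and $G||S$ is isomorphic to $H$. The only negative decision of $H$ is $d\in E^-(a_0)$. We have $d\in E^+(v)$ exactly for $v\in A\setminus\{a_0\}$.

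\emph{Step 1: $m_f=2$.} Consider the supervisor with two marked states $0$ and $1$, of which $0$ is initial, and the following transitions. From both states, $u$ and $\rho_B$ lead to $1$, the events $\rho_A,\theta_B,\theta_C,\gamma$ lead to $0$, and $\rho_C$ is a selfloop. The event $d$ is a selfloop at $0$ and is undefined at $1$.

Apart from $\rho_C$-selfloops, the transitions of $H$ into $a_0$ are labeled $u$ or $\rho_B$, and those into $A\setminus\{a_0\}$ are labeled $\rho_A$, $\theta_B$, $\theta_C$ or $d$. By induction along closed-loop strings, the supervisor is in state $1$ whenever the plant is at $a_0$, and in state $0$ whenever the plant is in $A\setminus\{a_0\}$. It thus removes exactly the $d$-selfloop at $a_0$, and is control equivalent to $S$. One state does not suffice, because $d$ must sometimes be enabled and sometimes disabled.

\emph{Step 2: $m_p\leq g(n)$.} Let $F_n$ be the graph in which each block is a clique, $b_0$ is joined to every member of $A\setminus\{a_0\}$, and there are no other edges. Every block has a vertex with no neighbor outside the block. So the maximal independent sets are the selections of one state from each block in which $b_0$, if selected, is accompanied by $a_0$. Their number is
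\[(k\ell-k+1)\,3^r=g(n).\]
We check that they form an observation closed control cover on $H$. Incompatible states both lie in $A$, so they are adjacent. Each maximal independent set containing $b_0$ contains $a_0$, so it is closed under $u$. It remains to see that each observable event maps independent sets to independent sets.
\begin{itemize}
\item Each of $d,\theta_B,\theta_C$ is defined within one block only, so the image has at most one element.
\item The event $\rho_C$ acts as an automorphism of $F_n$.
\item The events $\rho_A$ and $\rho_B$ preserve the blocks. An image under $\rho_A$ avoids $b_0$, and an image under $\rho_B$ avoids $A\setminus\{a_0\}$.
\item An image under $\gamma$ avoids $A$ and has at most one element in each other block.
\end{itemize}
By Proposition \ref{prop:loop}, $m_p\leq g(n)$. In particular, $m_p$ is finite.

\emph{Step 3: every maximal independent set $J$ of $F_n$ is contained in an estimate $Q(w_J)$.} We have $Q(\epsilon)=\{a_0,b_0\}$. Suppose that $Q(w)\supseteq\{a_0,b_0\}\cup U$ with $U\subseteq C$, and that the block of $c_i$ does not meet $U$, where $0\leq i<3r$. We claim that
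\[Q(w\,\rho_C^{3r-i}\,\gamma\,\rho_C^{i})\supseteq\{a_0,b_0\}\cup U\cup\{c_i\}.\]
Indeed, the first rotation moves $U$ to a set disjoint from $C_0$. Then $\gamma$ keeps this set and $b_0$, and sends $a_0$ to $c_0$. The unobservable transition from $b_0$ puts $a_0$ back into the estimate. The last rotation restores $U$ and moves $c_0$ to $c_i$.

Repeating this for each triple, we reach an estimate containing $\{a_0,b_0\}\cup(J\cap C)$. Let $a_i$ and $b_j$ be the other two members of $J$. Observing $\rho_B^j$ gives an estimate containing $\{a_0,b_j\}\cup(J\cap C)$. If $i\geq 1$, then $b_j\neq b_0$, and observing $\rho_A^i$ moves $a_0$ to $a_i$ while keeping the other listed states. In all cases we obtain an estimate containing $J$.

\emph{Step 4: $m_p\geq g(n)$.} Let $J\neq J'$ be maximal independent sets of $F_n$. They select distinct states $v\in J$ and $v'\in J'$ from some block. After exchanging $J$ and $J'$ if necessary, one of the following cases applies, and we choose an observation $x$ accordingly:
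\begin{itemize}
\item if $v=a_0$, let $x=\epsilon$;
\item if $v=a_1$ and $v'=a_2$, let $x=d$;
\item if $v=b_j$ with $0\leq j<\ell$, let $x=\rho_B^{\ell-j}\theta_B$;
\item if $v=c_i$ with $0\leq i<3r$, let $x=\rho_C^{3r-i}\theta_C$.
\end{itemize}
In the last three cases, $xu$ leads from $v$ to $a_0$, and $x$ leads from $v'$ to $a_1$. So in all four cases $Q(w_Jx)$ contains $a_0$, and $Q(w_{J'}x)$ meets $A\setminus\{a_0\}$. Hence
\[(w_Jx,d)\in W^-(H),\qquad (w_{J'}x,d)\in W^+(H).\]
A controller realizing $H$ must therefore be in different states after $w_J$ and $w_{J'}$, and so has at least $g(n)$ states. By Lemma \ref{lem:real} and Proposition \ref{prop:loop}, $m_p\geq g(n)$.\hfill $\blacksquare$\\

As an illustration, for $n=5$ the cover of Step 2 consists of $\{a_0,b_0\}$, $\{a_0,b_1\}$, $\{a_0,b_2\}$, $\{a_1,b_1\}$ and $\{a_1,b_2\}$. Each further triple of plant states multiplies $m_p$ by three, while $m_f$ stays at two. For $n=32$, hiding one transition raises the minimum size from $2$ to $98{,}415$. No closed loop with $32$ states that is enforceable under partial observation needs more, although the general bound for subset construction exceeds three billion.\\

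\begin{corollary}\textnormal{Let $n\geq 5$. Over all closed loops with $n$ states and $m_p<\infty$, the maximum of $m_p$ is $g(n)$, and the maximum of $m_p/m_f$ is $g(n)/2$. Both maxima are attained with all states marked and with a language $K$ that is normal in the sense of \cite{LW88}, i.e., $K=P^{-1}(P(K))\cap L(G)$.\hfill $\Box$}\end{corollary}
Proof: A one-state supervisor is feasible, so $m_f=1$ implies $m_p=1$. If $m_f\geq 2$, then $m_p/m_f\leq g(n)/2$ by part 1) of Theorem \ref{thm:gap}. The system of part 2) attains both maxima.

In that system, suppose that $s\in L(G)\setminus K$ and $P(s)\in P(K)$. The shortest prefix of $s$ outside $K$ has the form $s'd$, where $s'\in K$ reaches $a_0$. Since $d$ is observable and $P(K)$ is prefix closed, there is $td\in K$ with $P(t)=P(s')$. Then $(P(s'),d)$ belongs to both $W^+(H)$ and $W^-(H)$, which contradicts $m_p<\infty$.\hfill $\blacksquare$\\

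Thus, strengthening observability to normality of the closed-loop language does not lower the worst case.

\section{Conclusions}
The enabling, disabling and marking information along closed-loop strings does not determine the size of a minimum control cover, since a cover must also respect decisions made along strings outside the plant. The preorder $\sqsubseteq$ includes those decisions. On feasible supervisors it can be checked in polynomial time, and it is necessary and sufficient for the comparison of minimum cover sizes to hold with every second mode. For a closed loop with $n\geq 5$ states that is enforceable under partial observation, the largest possible size of a minimum feasible supervisor is exactly $g(n)=\Theta(3^{n/3})$. It occurs with one unobservable transition and at most eight events, in a system that needs only two supervisor states under full observation. We have not determined the least number of events with which $g(n)$ can be attained.

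\end{document}
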